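# Weight-Independent Error Bounds for Gradient Steps in Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper takes up a proposal of Koiran and Shawe-Taylor [9], who sought to keep the gradient approximation valid during training by limiting the movement of the activations rather than of the weights. Their main theorem bounds the approximation error by $\epsilon^2$ times an expression involving a Hessian. We show that their constraints do not imply this bound. We then give constraints on activation movements under which the error is at most $C\epsilon^2$ per sample, with no Hessian and with $C$ depending only on the number of nodes. For networks of depth $L$ and any width, with internal weights of size $M$, we obtain $C=(O(\log M))^{2(L-1)}$ and prove that this is optimal. In that case the constraints can be verified with $O(L\log M)$ forward passes.

## 1 Introduction

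Every gradient algorithm for training a neural network has to decide how far the linear approximation of the error can be trusted. The usual answer is given in terms of the sizes of the weights and of the update. This can be very pessimistic, since large weights may almost cancel, and a large update may hardly change what any neuron computes.

Koiran and Shawe-Taylor [9] proposed to restrict the movement of each activation on each training sample instead. Their Theorem 3.1 states that the approximation error is then of order $\epsilon^2$, however large the update. The constant involves the gradient and Hessian of the error with respect to the node outputs, and they conjecture that these stay small.

The later general bounds known to us keep a dependence on the weights. Bernstein et al. [1] and Large et al. [11] measure updates in layerwise norms. Zhu, Liu and Belkin [16] treat wide acyclic networks in a Euclidean ball around a random initial point. The closest result is that of Davis and Drusvyatskiy [3], who bound the second derivative along an update $(\Delta W_l)$ of a general layered model by

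$$C_F\sum_l\|\Delta W_lA_{l-1}\|_F^2+C_{\rm op}\sum_l\|\Delta W_l\|_{\rm op}^2 ,$$

where $A_{l-1}$ is the matrix of incoming activations. The first sum measures activation movements, but the second measures the update itself, and both constants depend on the weight norms. Lanzillotta and Hofmann [10] isolate the interactions between updates in different layers, and their remainder bounds also involve weight norms. Sao [13] proposes to choose step sizes from the complex singularities of the loss along the update direction, and locates them under the assumption that the logits move linearly.

We show that for sigmoid networks the dependence on the weights can be removed. Let $n$ be the number of computational nodes and $L$ the depth. The results are the following.

1. Theorem 3.1 of [9] fails as stated on a network with three computational nodes, so its hypothesis has to change.

2. Suppose that no net input moves by more than 2 when the update is prolonged by a factor of up to $1/\epsilon$ in either direction. Then the approximation error is at most $2^{O(Ln^2)}\epsilon^2$ per sample. This holds for every acyclic architecture, and the constant is independent of the weights, the update and the inputs.

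3. If the internal weights along the prolonged update have size at most $M$, the error is also at most $(O(\log M))^{2(L-1)}\epsilon^2$, whatever the width. Estimates by the chain rule are polynomial in $M$. For this bound, saturated nodes may move much further, and $O(L\log M)$ points of the line suffice to check the hypothesis.

4. The power $2(L-1)$ of the logarithm is optimal, and a constant that depends only on $n$ must grow at least exponentially.

The method is to prove a Bernstein inequality for the network along a line in weight space, much as Borwein and Erdélyi [2] did for exponential sums. Like Sao we continue the error to complex step lengths, but we linearise no node. The use of Khovanskii's theorem [8] for sigmoid networks is due to Karpinski and Macintyre [7]. The principle that bounded valency gives inequalities of Bernstein and Remez type is also known [6, 12, 15]. Our contribution is an induction through the levels of the network, in which control of the net inputs on one complex disc makes these tools available at the next level.

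Section 2 fixes notation. Section 3 examines the earlier constraints, introduces the new ones and proves the upper bounds. Section 4 contains the lower bounds, and Section 5 draws some conclusions.

## 2 Definitions

A network is a directed acyclic graph. Its sources are input nodes, which may take any real values. Thresholds are represented by a constant input. Each of the other $n$ vertices is a computational node $i$, with net input and output

$$u_i=\sum_jw_{ij}o_j,\qquad o_i=f(u_i),\qquad\text{where } f(u)=\frac1{1+e^{-u}}.$$

Missing edges have weight zero. The *level* of a computational node is the largest number of computational nodes on a directed path ending at it. The *depth* $L$ is the largest level. We assume $L\ge2$, so that $n\ge2$.

One computational node is the output, and its value on input $x$ is $F(w,x)$. For training samples $(x^p,y^p)$, $p\in P$, with $y^p\in[0,1]$, let

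$$E^p(w)=(F(w,x^p)-y^p)^2,\qquad E=\sum_{p\in P}E^p.$$

The quantity to be estimated is the approximation error

$$\mathcal E(w,\delta w)=E(w+\delta w)-E(w)-\operatorname{grad}E(w)\cdot\delta w .$$

We write an update as $\delta w=\epsilon d$, and denote by $u_i^p(t)$ and $o_i^p(t)$ the net input and output of node $i$ on sample $p$ when the weights are $w+td$. Finally,

$$M=\max_i\sum_{j\text{ computational}}\bigl(|w_{ij}|+|d_{ij}|\bigr).$$

Neither the inputs nor the weights on edges leaving input nodes enter $M$.

## 3 Upper bounds from activation movements

### 3.1 The linear constraints

The algorithm of [9] chooses $\delta w$ by a linear programme, subject to

$$\Bigl|\gamma_i^p\sum_j\delta w_{ij}o_j^p\Bigr|\le\epsilon,\qquad \gamma_i^p=\sqrt{(o_i^p+\epsilon/4)(1-o_i^p+\epsilon/4)},\tag{1}$$

for every computational node and sample. Theorem 3.1 of that paper asserts that (1) implies

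$$|\mathcal E(w,\delta w)|\le\frac{\epsilon^2}8\sum_p\Bigl(\sum_{i,i'}\Bigl|\frac{\partial^2E^p}{\partial o_i\partial o_{i'}}(o')\Bigr|+4\sum_i\Bigl|\frac{\partial E^p}{\partial o_i}(o')\Bigr|\Bigr)\tag{2}$$

for some vector $o'$ of outputs within $\epsilon/4$ of the current ones.

**Proposition 3.1** *There are a network with three computational nodes and a single sample such that, at $w=0$, for every $\epsilon\in(0,1]$ and every $A\ge1$, some update with entries bounded by $A$ satisfies (1) and has*

$$\mathcal E(0,\delta w)=f\bigl(A\tanh(\epsilon/2)\bigr)^2-\tfrac14 .$$

**Proof.** An input node 0 with value 1 feeds nodes 1 and 2, which feed the output node 3. The target is 0. At $w=0$ all three outputs equal $1/2$, and $\gamma_i\le1$. Take

$$\delta w_{10}=\epsilon,\quad \delta w_{20}=-\epsilon,\quad \delta w_{31}=A,\quad \delta w_{32}=-A.$$

The three sums in (1) are $\epsilon$, $-\epsilon$ and $0$, so (1) holds. The derivatives of $E$ with respect to $w_{10}$ and $w_{20}$ vanish, and those with respect to $w_{31}$ and $w_{32}$ are equal. Hence $\operatorname{grad}E\cdot\delta w=0$. After the update, $u_3=A(f(\epsilon)-f(-\epsilon))=A\tanh(\epsilon/2)$. $\square$

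For $A=1$ the error is $\epsilon/8+O(\epsilon^2)$. The right side of (2) is $O(\epsilon^2)$, whether the old, the new or intermediate weights are used in it. For $A=1/\epsilon$ the error does not even tend to zero. The calculation in [9] omits a term: if $j\to i\to k$ is a path, then $\partial^2E^p/\partial w_{ij}\partial w_{ki}$ contains $(\partial E^p/\partial u_k)f'(u_i)o_j$.

The example also excludes two natural repairs. For every $A$, the full first order change of each net input is at most $\epsilon$. For $A=1$, the true change of each net input is at most $\epsilon$ throughout the step. Neither condition, therefore, gives an error of order $\epsilon^2$.

### 3.2 The new constraints

A net input that moves linearly changes by $O(\epsilon)$ over the step exactly when it changes by $O(1)$ over a step $1/\epsilon$ times as long. We impose the second form of the condition. It will only be needed at finitely many points.

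Fix a positive integer $N$, and put

$$r_l=\frac1{3\,(90N)^{l-1}},\qquad S_1=\{1\},\qquad S_l=\Bigl\{\frac{r_{l-1}}5\cos\frac{k\pi}{4N}:\ k=0,\dots,4N\Bigr\}\quad(l\ge2).$$

Given tolerances $\lambda_i^p$, we require for every sample $p$, every level $l$ and every node $i$ of level $l$ that

$$|u_i^p(t)-u_i^p(0)|\le\lambda_i^p\qquad\text{for all }t\in S_l .\tag{3}$$

At level 1 this reads $|\sum_j\delta w_{ij}o_j^p|\le\epsilon\lambda_i^p$, which has the form (1). At higher levels it includes the effect of the updates lower in the network. Checking (3) takes at most $1+(L-1)(4N+1)$ additional forward passes per sample.

### 3.3 Analysis of the constraints

We can now state the main theorem.

**Theorem 3.2** *Suppose that $w$ and $d$ satisfy (3) in one of the following two settings:*

*(a) $\lambda_i^p=2$ and $N\ge2^{20n^2}$;*

*(b) $\lambda_i^p=2+|u_i^p(0)|$ and $N\ge7+\log_2(1+M)$.*

*Let $K=(90N)^{L-1}$. Then each function $t\mapsto E^p(w+td)$ extends holomorphically to the disc $|t|<1/(3K)$, where its modulus is at most 9. Moreover, for every real $\epsilon$,*

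$$|\mathcal E(w,\epsilon d)|\le200\,|P|\,K^2\epsilon^2 .\tag{4}$$

The proof needs three lemmas. The first passes from finitely many real points to a complex disc. It uses two classical inequalities of Bernstein.

- A trigonometric polynomial $T$ of degree at most $N$ satisfies $\max|T'|\le N\max|T|$.
- If $R>1$ and $Q$ is a polynomial of degree at most $N$, then $|Q|\le R^N\max_{[-\rho,\rho]}|Q|$ on and inside the ellipse with foci $\pm\rho$ and semi-axes $\rho(R\pm R^{-1})/2$.

The control of a polynomial by its values on a cosine grid goes back to Ehlich and Zeller [4].

**Lemma 3.3** *Let $g$ be holomorphic on $|z|<5\rho$, with $g(0)=0$. Let $\lambda>0$, $I=[-\rho,\rho]$ and $\mu=\max\{\lambda,\max_I|g|\}$. Suppose that $|g|\le\lambda$ at the points $\rho\cos(k\pi/4N)$, $k=0,\dots,4N$, and that*

$$\max_{|z|\le2\rho}|g(z)|\le2^{N-4}\mu.\tag{5}$$

*Then $|g(z)|\le\lambda/3$ for $|z|\le\rho/(18N)$.*

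**Proof.** Let $Q$ be the Taylor polynomial of $g$ of degree $N$ at 0, and let $\|Q\|=\max_I|Q|$. By (5) and Cauchy's estimates,

$$|g(z)-Q(z)|\le2^{N-4}\mu\sum_{m>N}2^{-m}=\frac\mu{16}\qquad(|z|\le\rho).$$

Every $\theta\in[0,\pi]$ is within $\pi/(8N)$ of some $k\pi/(4N)$. Applying the first inequality of Bernstein to $Q(\rho\cos\theta)$ gives

$$\|Q\|\le\lambda+\frac\mu{16}+\frac\pi8\|Q\|,\qquad\text{so}\qquad\|Q\|\le\frac53\Bigl(\lambda+\frac\mu{16}\Bigr).$$

It follows that $\mu\le\frac53\lambda+\frac16\mu$. Hence $\mu\le2\lambda$ and $\|Q\|\le2\lambda$.

The ellipse with $R=e^{1/N}$ has minor semi-axis $\rho\sinh(1/N)\ge\rho/N$. By the second inequality,

$$|g(z)|\le2e\lambda+\lambda/8\le6\lambda\qquad(|z|\le\rho/N).$$

Since $g(0)=0$, Schwarz's lemma gives $|g(z)|\le6\lambda N|z|/\rho$ on this disc, and the result follows. $\square$

To obtain (5) without reference to the weights, we use the fact that a function which takes each value only a few times cannot grow quickly. Estimates of this kind appear in [12, 15]. We prove the version we need by the length–area method [6].

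**Lemma 3.4** *Let $g$ be holomorphic on $|z|<5\rho$. Suppose that for every $\zeta\in\mathbb C$ there are at most $\nu$ points of this disc with $g(z)=\zeta$ and $g'(z)\ne0$. Then*

$$\max_{|z|\le2\rho}|g|\le e^{89\nu}\max_{[-\rho,\rho]}|g| .$$

**Proof.** We may assume that $g$ is not constant and that its maximum modulus on $I=[-\rho,\rho]$ is 1. Its maximum modulus on $|z|\le2\rho$ is then $e^a$ with $a>0$, and is attained at a point $z_0$ with $|z_0|=2\rho$. Let $\Omega$ be the set on which $1<|g|<e^a$.

For $2\rho<s<\sqrt5\rho$, let $\Gamma_s$ be the circle with centre $z_0$ and radius $s$. The closed disc it bounds lies in $|z|<5\rho$. One endpoint of $I$ is at distance at least $\sqrt5\rho$ from $z_0$, while 0 is at distance $2\rho$. Hence $\Gamma_s$ meets $I$, and so contains a point where $|g|\le1$. By the maximum principle it also contains a point where $|g|\ge e^a$.

Each of the two arcs joining these points has a subarc in $\Omega$ along which $\ln|g|$ goes from 0 to $a$. By the Cauchy–Schwarz inequality,

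$$4a^2\le\Bigl(\int_{\Gamma_s\cap\Omega}\Bigl|\frac{g'}g\Bigr|\,|dz|\Bigr)^2\le2\pi s\int_{\Gamma_s\cap\Omega}\Bigl|\frac{g'}g\Bigr|^2|dz| .$$

Divide by $2\pi s$, integrate over $s$, and change variables to $\zeta=g(z)$. Since $g$ has only countably many critical values, we obtain

$$\frac{2a^2}\pi\ln\frac{\sqrt5}2\le\iint_\Omega\Bigl|\frac{g'}g\Bigr|^2\le\nu\iint_{1<|\zeta|<e^a}\frac1{|\zeta|^2}=2\pi\nu a .$$

Thus $a\le\pi^2\nu/\ln(\sqrt5/2)<89\nu$. $\square$

We bound $\nu$ by Khovanskii's theorem [8], in the form given in [5, Theorem 3.1]. Real analytic functions $h_1,\dots,h_q$ on $\mathbb R^m$ form a *Pfaffian chain* of degree $\alpha$ if every first partial derivative of $h_k$ is a polynomial of degree at most $\alpha$ in the variables and $h_1,\dots,h_k$. Consider $m$ equations, each polynomial of degree at most $\beta$ in the variables and the chain. The theorem states that the number of solutions with nonsingular Jacobian is at most

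$$2^{q(q-1)/2}\,\beta^m\bigl(\min\{m,q\}\,\alpha+m\beta-m+1\bigr)^q.\tag{6}$$

From now on we fix a sample and omit the superscript $p$. Collecting the contributions of the input nodes into an affine function, we have

$$u_i(t)=a_i+b_it+\sum_{j\text{ computational}}(w_{ij}+td_{ij})\,o_j(t).\tag{7}$$

By the identity theorem, (7) persists under holomorphic continuation.

**Lemma 3.5** *Let $i$ be a node of level $l\ge2$, and let $J$ be the set of computational nodes of lower level. Suppose that every $u_j$, $j\in J$, extends holomorphically to a disc $D$ centred at 0, with $|\operatorname{Im}u_j|<\pi$ on $D$. Then $u_i$ extends holomorphically to $D$, and for each $\zeta\in\mathbb C$ there are at most $2^{18n^2}$ points $z\in D$ with $u_i(z)=\zeta$ and $u_i'(z)\ne0$.*

**Proof.** The function $f$ has no poles in the strip $|\operatorname{Im}u|<\pi$, so (7) gives the extension. Consider the following system in the complex unknowns $z$ and $U_j,O_j$, $j\in J$:

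$$\begin{aligned}
U_j&=a_j+b_jz+\sum_{k\in J}(w_{jk}+zd_{jk})O_k&&(j\in J),\\
1&=O_j\,(1+e^{-U_j})&&(j\in J),\\
\zeta&=a_i+b_iz+\sum_{k\in J}(w_{ik}+zd_{ik})O_k .
\end{aligned}$$

Each point $z$ to be counted gives a solution, with $U_j=u_j(z)$ and $O_j=o_j(z)$.

This solution is nonsingular. Indeed, let $(\dot z,\dot U,\dot O)$ be in the kernel of the Jacobian. Working upwards through the levels and using $1+e^{-U_j}\ne0$, we find $\dot U_j=u_j'(z)\dot z$ and $\dot O_j=o_j'(z)\dot z$. The last equation then gives $u_i'(z)\dot z=0$, so the vector is zero.

Write $\iota=\sqrt{-1}$, and parametrise the strip diffeomorphically by

$$U_j=\xi_j+2\iota\arctan s_j,\qquad(\xi_j,s_j)\in\mathbb R^2.$$

Then $e^{-U_j}=e^{-\xi_j}(1-\iota s_j)/(1+\iota s_j)$. After multiplication by $1+\iota s_j$, the equations of the second line become

$$1+\iota s_j=O_j\bigl(1+\iota s_j+e^{-\xi_j}(1-\iota s_j)\bigr).$$

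Neither operation affects nonsingularity.

Taking real and imaginary parts, we get $m=4|J|+2\le4n-2$ equations in $m$ real unknowns. They have degree at most 3 in the unknowns and the functions

$$e^{-\xi_j},\qquad\frac1{1+s_j^2},\qquad\arctan s_j\qquad(j\in J).$$

These functions form a Pfaffian chain of degree 3 and length $q=3|J|\le3n$. The number (6) is at most $2^{q^2/2}3^m(5m+1)^q$. Since $n\ge2$, we have $5m+1\le20n\le2^{n+4}$, and the binary logarithm of this number is at most

$$\tfrac92n^2+8n+3n(n+4)\le18n^2.\qquad\square$$

**Proof of Theorem 3.2.** We first observe that, for real $u$ and complex $\zeta$,

$$|\zeta-u|\le\frac{2+|u|}3\quad\Longrightarrow\quad|1+e^{-\zeta}|\ge\frac12 .\tag{8}$$

If $|u|\le5/2$, then $|\operatorname{Im}\zeta|\le3/2<\pi/2$, so $e^{-\zeta}$ has positive real part. If $|u|>5/2$, then $|\operatorname{Re}\zeta|\ge(2|u|-2)/3\ge1$, so $|1+e^{-\zeta}|\ge1-1/e$. This proves (8).

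We now show by induction on $l$ that, for every node $i$ of level at most $l$, the function $u_i$ extends holomorphically to $|z|<r_l$ and satisfies

$$|u_i(z)-u_i(0)|\le\lambda_i/3\qquad(|z|<r_l).\tag{9}$$

In both settings, (8) then shows that $o_i$ is holomorphic on the same disc, with $|o_i|\le2$.

At level 1 we have $u_i(z)-u_i(0)=b_iz$, and $|b_i|\le\lambda_i$ by (3). Since $r_1=1/3$, this gives (9).

Let $l\ge2$. As $r_l<r_{l-1}$, only nodes $i$ of level exactly $l$ need attention. Put $\rho=r_{l-1}/5$ and $g=u_i-u_i(0)$. By (7) and the induction hypothesis, $g$ is holomorphic on $|z|<5\rho$. Constraint (3) is the grid condition of Lemma 3.3 with $\lambda=\lambda_i$, and $\rho/(18N)=r_l$. So (9) will follow once we have checked (5).

In setting (a), the induction hypothesis gives $|\operatorname{Im}u_j|\le2/3$ on $|z|<5\rho$ at all lower levels. By Lemmas 3.5 and 3.4, with $\nu=2^{18n^2}$,

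$$\max_{|z|\le2\rho}|g|\le e^{89\nu}\mu\le2^{129\nu}\mu\le2^{N-4}\mu,$$

because $N\ge256\nu$.

In setting (b), the sum in (7) has modulus at most $2M$ on $|z|<5\rho$, so $|g(z)-b_iz|\le4M$ there. Taking $z=\rho$ gives $|b_i|\rho\le\mu+4M$. As $\mu\ge2$, we obtain

$$\max_{|z|\le2\rho}|g|\le2\mu+12M\le8(1+M)\mu\le2^{N-4}\mu .$$

This completes the induction.

Let $r=r_L=1/(3K)$. The network output has modulus at most 2 on $|z|<r$, so $|E^p(w+zd)|\le9$ there. By Cauchy's estimates, the $m$th Taylor coefficient of this function has modulus at most $9r^{-m}$.

If $|\epsilon|\le r/2$, the contribution of sample $p$ to $\mathcal E(w,\epsilon d)$ therefore has modulus at most

$$9\sum_{m\ge2}(|\epsilon|/r)^m\le18\,\epsilon^2/r^2 .$$

If $|\epsilon|>r/2$, we use $0\le E^p\le1$ at real weights, and bound the contribution by $1+9|\epsilon|/r\le22\,\epsilon^2/r^2$. Since $22/r^2=198K^2$, summing over the samples gives (4). $\square$

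All the sets $S_l$ lie in $[-1,1]$. A condition on that whole interval therefore lets us use whichever setting is better.

**Corollary 1** *Suppose that on every sample, no net input changes by more than 2 when $w$ is replaced by $w+s\,\delta w$ with $|s|\le1/\epsilon$. Then*

$$|\mathcal E(w,\delta w)|\le200\,|P|\,\Bigl(90\min\bigl\{2^{20n^2},\ 8+\log_2(1+M)\bigr\}\Bigr)^{2(L-1)}\epsilon^2 .$$

The hypothesis is necessary if the linear approximation is to be good at every node. Indeed, it follows from $|u_i'(0)|\le1$ together with $|u_i(t)-u_i(0)-tu_i'(0)|\le t^2$ for $|t|\le1$.

To see what is gained, take two hidden nodes with net inputs $t+1/A$ and $t$, joined to the output by weights $A$ and $-A$. The net input of the output node is $A(f(t+1/A)-f(t))$, which stays in $[0,1/4]$. At $t=0$ the Hessian appearing in (2) is of order $A^2$, whereas the bound of Corollary 1 stays bounded as $A\to\infty$.

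### 3.4 Choosing the step

The theorem gives a step rule for any search direction, including the solution of the linear programme in [9]. We halve the direction until (3) holds, which by continuity eventually happens, and then take the step that minimises the upper bound supplied by (4). The standard descent argument now needs no Lipschitz condition on the gradient.

**Corollary 2** *Let $w_{k+1}=w_k+\epsilon_kd_k$, where each pair $w_k,d_k$ satisfies the hypothesis of Theorem 3.2 with the same $N$, and*

$$G_k=-\frac{\operatorname{grad}E(w_k)\cdot d_k}{|P|},\qquad\epsilon_k=\frac{G_k}{400K^2}.$$

*Then $E(w_k)$ never increases, and $\sum_kG_k^2\le800K^2$.*

**Proof.** By (4), $E(w_{k+1})\le E(w_k)-|P|G_k^2/(800K^2)$. Sum over $k$ and use $0\le E\le|P|$. $\square$

Here $G_k$ is the reduction in mean error that the gradient predicts over $d_k$. At most $800K^2/\eta^2$ iterations can have $G_k\ge\eta>0$. In setting (a) this number depends only on $\eta$ and the architecture, even if the weights tend to infinity.

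## 4 Lower bounds

### 4.1 Some networks with a large approximation error

We construct a layer that maps the real line into $[-1,1]$ with a steep slope at the origin, and compose it with itself. Composing oscillating maps is a familiar way to exploit depth [14]. The point here is to keep track of the weights.

**Theorem 4.1** *Let $L\ge2$, and let $k\ge2$ be even. There are a network of depth $L$ with $2k(L-1)+1$ computational nodes, a single sample, and vectors $w,d$ with $M\le22^k$, such that $|u_i(t)-u_i(0)|\le1$ for all nodes $i$ and all $|t|\le1$, while*

$$\lim_{\epsilon\to0}\frac{\mathcal E(w,\epsilon d)}{\epsilon^2}=\frac1{16}\Bigl(\frac{k-1}2\Bigr)^{2(L-1)} .$$

**Proof.** For $j=1,\dots,k$, let $\beta_j=\sqrt{j/(2k)}$, and define $\theta_j$ by $\tanh(\theta_j/2)=\beta_j$. Write $v=\tanh(u/2)$. The addition formula for $\tanh$ gives

$$h_j(u):=f(u+\theta_j)+f(u-\theta_j)-1=\frac{(1-\beta_j^2)\,v}{1-\beta_j^2v^2}.\tag{10}$$

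Let $T_{k-1}$ be the Chebyshev polynomial of degree $k-1$, and set

$$\phi(u)=\frac{T_{k-1}(v)\,(1-v^2)^{k/2}}{\prod_{j=1}^k(1-\beta_j^2v^2)} .$$

This function is odd, and $|\phi'(0)|=(k-1)/2$. By Bernoulli's inequality, $1-\beta_j^2v^2\ge(1-v^2)^{\beta_j^2}$. Since $\sum_j\beta_j^2=(k+1)/4\le k/2$, it follows that $|\phi|\le1$ on $\mathbb R$.

As a rational function of $v^2$, the quotient $\phi/v$ has a numerator of degree $k-1$ and a denominator with $k$ distinct roots. Partial fractions therefore give $\phi=\sum_jc_jh_j$, where

$$c_j=\frac{\beta_j\,T_{k-1}(1/\beta_j)\,(1-\beta_j^{-2})^{k/2}}{(1-\beta_j^2)\prod_{m\ne j}(1-\beta_m^2/\beta_j^2)} .$$

We have $|T_{k-1}(1/\beta_j)|\le(2/\beta_j)^{k-1}$, $|1-\beta_j^{-2}|\le\beta_j^{-2}$ and $1-\beta_j^2\ge1/2$. The powers of $\beta_j$ cancel, leaving

$$|c_j|\le\frac{2^k}{\prod_{m\ne j}|\beta_j^2-\beta_m^2|}=\frac{2^k(2k)^{k-1}}{(j-1)!\,(k-j)!}.$$

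Hence

$$\sum_j|c_j|\le2^{3k-2}\frac{k^k}{k!}\le\frac{(8e)^k}4 .$$

The network has a single input with value 1, joined to every computational node. Let $\phi_l$ be the $l$-fold iterate of $\phi$, with $\phi_0(t)=t$. Level $l<L$ consists of $2k$ nodes with net inputs $\phi_{l-1}(t)\pm\theta_j$, and the output node has net input $U(t)=\phi_{L-1}(t)$.

At level 1 this is achieved by the weights $\pm\theta_j$, with the corresponding entries of $d$ equal to 1. All other entries of $d$ are zero. At each higher level it is achieved, according to (10), by giving weight $c_j$ to both nodes of the $j$th pair in the preceding level and adjusting the threshold. Thus $M=2\sum_j|c_j|\le22^k$. Since $\phi(0)=0$ and $|\phi|\le1$, no net input moves by more than 1 for $|t|\le1$.

Take the target $1/2$. As $U(0)=0$, we have

$$E(w+td)=\bigl(f(U(t))-\tfrac12\bigr)^2=\frac{U'(0)^2}{16}t^2+O(t^3),$$

and $U'(0)=\phi'(0)^{L-1}$. $\square$

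Let $C_L(M)$ be the least constant such that $|\mathcal E(w,\delta w)|\le C_L(M)|P|\epsilon^2$ under the hypothesis of Corollary 1, over all networks of depth $L$ and all $w,d$ whose weight parameter is at most $M$.

**Corollary 3** *There are absolute constants $c,C>0$ such that, for all $L\ge2$ and $M\ge22^2$,*

$$(c\log M)^{2(L-1)}\le C_L(M)\le(C\log M)^{2(L-1)} .$$

*Any constant in Corollary 1 that depends only on $n$ is at least $2^{\Omega(n)}$.*

**Proof.** The upper bound is Corollary 1. For the lower bound, apply Theorem 4.1 with the largest even $k$ such that $22^k\le M$. For the last statement take $k=4$, so that $n=8(L-1)+1$ and the limit is $\frac1{16}(3/2)^{(n-1)/4}$. Other values of $n$ are reached by adding nodes with zero weights. $\square$

### 4.2 The case of saturated nodes

Setting (b) of Theorem 3.2 gives saturated nodes more room than setting (a). This extra room cannot be combined with a bound that is independent of the weights.

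**Proposition 4.2** *On a fixed network with four computational nodes and a single sample, the ratio $\mathcal E(w,\epsilon d)/\epsilon^2$ is unbounded, even if $|u_i(t)-u_i(0)|\le2+|u_i(0)|$ is required for all nodes $i$ and all $|t|\le1$.*

**Proof.** Let the first two nodes have net inputs $1+t$ and $1-t$, and put

$$\psi(t)=f(1+t)+f(1-t)-2f(1).$$

This function is even, and $\psi''(0)=2f''(1)<0$. With $\beta=\tanh(1/2)$ and $v=\tanh(t/2)$, the addition formula gives $\psi+\beta=\beta(1-v^2)/(1-\beta^2v^2)$. Hence $-1<\psi\le0$.

For $A>0$, give the third node the net input $u_3=A(\psi-1)$, and give the output node the net input $u_4=f(u_3)/f(-A)$. Then $u_3$ moves by at most $A=|u_3(0)|$, and $u_4$ stays in $(0,1]$, so the requirement is met. Moreover $u_4(0)=1$, $u_4'(0)=0$ and $u_4''(0)=Af(A)\psi''(0)$. With target 1,

$$\lim_{\epsilon\to0}\frac{\mathcal E(w,\epsilon d)}{\epsilon^2}=(f(1)-1)\,f'(1)\,Af(A)\,\psi''(0),$$

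which tends to infinity with $A$. $\square$

## 5 Conclusions

The principle behind [9] is that limiting activation movements should be enough to justify a gradient step. We have shown that this is correct when the true movements are measured along a prolonged step. No conjecture about the Hessian is then needed. The Hessian with respect to the node outputs may be arbitrarily large, and yet the approximation error is bounded in terms of the architecture alone.

When the width is unrestricted, the weights enter through the factor $(\log M)^{2(L-1)}$, and this power is exact. That version is also the one that can be checked efficiently, since the number of forward passes is proportional to the depth times the number of bits in $M$.

There are two limitations. Above the first level the new constraints are nonlinear in the update, so they determine the length of a step after a linear programme has chosen its direction. Also, the constant that is independent of the weights is very large, and we have only located it between $2^{\Omega(n)}$ and $2^{O(n^3)}$ when the depth is unrestricted. The numerical constants have not been optimised.
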